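# Second-order cone optimization from a feasible start in Õ(n^{1/4} log(N/ε)) randomized iterations of least-squares cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study second-order cone optimization (SOCO) with $N$ cones, $n$ variables and an $m\times n$ constraint matrix $A$ of full row rank. A strictly feasible starting point in the usual large-update neighborhood is assumed. Let $T=\operatorname{nnz}(A)+n+m^\omega$, where $\omega$ is a matrix multiplication exponent. We give a kernel-based primal-dual interior-point method that needs $\tilde O((1+\sqrt{mn/T})\log(N/\epsilon))$ iterations, each taking $\tilde O(T)$ expected operations in exact real arithmetic. Here $\tilde O$ hides powers of $\log n$. The number of iterations is at most $\tilde O(n^{1/4}\log(N/\epsilon))$, and hence $\tilde O(N^{1/4}\log(N/\epsilon))$ for cones of bounded dimension.

## 1. Introduction

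The complexity of a primal-dual interior-point method (IPM) depends on the factor $1-\theta$ by which it reduces the barrier parameter, and on the work needed to restore centrality. For SOCO, small-update methods need $O(\sqrt N\log\frac N\epsilon)$ iterations [16]. For large-update methods, Peng, Roos and Terlaky [17] and Bai, Wang and Roos [3] obtained $O(\sqrt N\log N\log\frac N\epsilon)$. Choi and Lee [8] proved the bound $O(q\sqrt N(\log N)^{(q+1)/q}\log\frac N\epsilon)$, $q\ge1$, for a kernel with an exponential barrier term.

Each of these iterations solves a scaled least-squares problem. A natural unit of work is therefore
$$T=\operatorname{nnz}(A)+n+m^\omega ,$$
the cost of least squares by sketching [15], up to logarithms. Here $\operatorname{nnz}$ counts nonzero entries, and $\omega\in[2,3]$ is any exponent for which $m\times m$ matrices can be multiplied in $O(m^\omega)$ operations.

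Other work lowers the total cost. We quote costs per digit of accuracy and omit subpolynomial factors. For SOCO, Wei and Ye [18] obtained $n^\omega+n^2N^{1/6}+n^{2.5-\alpha_*/2}$, where $\alpha_*$ is the dual exponent of matrix multiplication. For linear optimization (LO), the bounds $\sqrt m(\operatorname{nnz}(A)+m^2)$ [14] and $mn+m^{2.5}$ [5] are known. The closest work is that of Jiang, Kyng and Zöcklein [13]. Their LO method takes logarithmically many long steps, each costing $n^\omega$, and recenters by a first-order method.

In this paper we prove a trade-off. From any starting point allowed in [8], and for every $R\in[m,n]$, our method needs
$$\tilde O\Big(\sqrt{n/R}\,\log\frac N\epsilon\Big)\ \text{ iterations, each of expected cost }\ \tilde O(T+mR).$$
The choice $R=\min\{n,T/m\}$ keeps each iteration at least-squares cost. It gives at most $\tilde O(n^{1/(2\omega)}\log\frac N\epsilon)$ iterations, and a cost per digit of
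$$\tilde O\big(T+\sqrt{mnT}\big).$$
This never exceeds $\tilde O(mn+m^\omega)$, and it is polynomially smaller whenever $T$ is polynomially smaller than $mn$. It also improves the bounds above for LO. For example, take $n=m^3$ and $\sqrt m$ nonzeros per column. Both [5] and [14] give $m^4$, while our bound is $m^{15/4}$.

The result has limits. The logarithmic factors are large, and we make no claim about bit complexity. For a few large sparse cones, with $N<mn/T$, the classical count $\sqrt N$ is smaller than $\sqrt{mn/T}$. The bound of [14] remains better for some very sparse LO problems with $\operatorname{nnz}(A)<m^\omega$.

The proof shows that an update with $\theta\approx\sqrt{R/n}$ admits a direction that is a small vector plus a vector of $\ell_1$-norm $O(R)$. We find such a direction while treating only $\tilde O(R)$ coordinates individually. Several ideas are borrowed:

- The use of $\ell_1$-bounded steps with a first-order solver appears in [13].
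- Our proximity function combines the one-sided neighborhood of [1] with a hyperbolic cosine, as in [10].
- The solver draws on variance reduction in local norms [6], damping toward earlier iterates [2], nested averaging [7], and lazy updates with sketches [5].

We consider the pair
$$\min\{c^Tx: Ax=b,\ x\in K\},\qquad \max\{b^Ty: A^Ty+s=c,\ s\in K\},$$
where $\operatorname{rank}A=m$, $K=K^1\times\dots\times K^N$ and $K^j=\{a\in\mathbb R^{n_j}:a_1\ge\|a_{2:n_j}\|\}$. We assume $n_j\ge2$. A nonnegative variable fits this form after a zero column is added. We write $K_+$ for the interior of $K$, and $a\succeq a'$ for $a-a'\in K$. A feasible $(x^0,y^0,s^0)$ with $x^0,s^0\in K_+$ is given. Arithmetic, comparisons, square roots, exponentials, logarithms and uniform random numbers have unit cost. The data $b,c$ play no further role, and we reuse these letters.

## 2. Proximity function and search directions

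On one cone, put $a\circ b=(a^Tb,\ a_1b_{2:n_j}+b_1a_{2:n_j})$ and $e^j=(1,0,\dots,0)$. Every $a$ has a spectral decomposition $a=\lambda_{\max}c_1+\lambda_{\min}c_2$. Its eigenvalues are $a_1\pm\|a_{2:n_j}\|$, and their product is $\det a$. Scalar functions act on the eigenvalues. All these operations extend to $\mathbb R^n$ blockwise.

Both eigenvalues are monotone for $\succeq$ and $\sqrt2$-Lipschitz, and their squares sum to $2\|a\|^2$. If $\phi$ is convex, then so is $a\mapsto\phi(\lambda_{\max})+\phi(\lambda_{\min})$, because $\phi(t+r)+\phi(t-r)$ is convex and nondecreasing in $r\ge0$. The next fact is standard; compare [12].

**Lemma 2.1.** *Let $a\circ b\in K$. If $b\in K_+$ or $a+b\in K$, then $a\in K$. If moreover $a\circ b\in K_+$, then $a\in K_+$.*

*Proof.* In each block, $0\le c_2^T(a\circ b)=\lambda_{\min}(a)\,c_2^Tb$. If $\lambda_{\min}(a)<0$, then $c_2^Tb\le0$ and $c_2^T(a+b)<0$, which contradicts either hypothesis. If $a\circ b\in K_+$, the first inequality is strict, so $\lambda_{\min}(a)\ne0$. ∎

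For $x,s\in K_+$, the Nesterov–Todd scaling $W$ is a symmetric block-diagonal automorphism of $K$ with $Wx=W^{-1}s$ [16, 8]. Each block of $W^{\pm1}$ is diagonal plus rank one, multiplies $\det$ by a constant, and is computed in $O(n_j)$ operations. For $\mu>0$ put
$$v=Wx/\sqrt\mu,\quad \bar A=AW^{-1},\quad \Delta x=\sqrt\mu\,W^{-1}d_x,\quad \Delta s=\sqrt\mu\,Wd_s .$$
A step preserves the linear constraints when
$$\bar Ad_x=0,\qquad d_s=-\bar A^T\Delta y/\sqrt\mu. \tag{2.1}$$
In that case $d_x^Td_s=0$.

Let $\lambda_0$ be the least eigenvalue of $Wx$ at the starting point, and put
$$\chi=\sqrt{(x^0)^Ts^0}\,/\lambda_0\ge1,\qquad L=\lceil C_0\log(2n\chi)\rceil .$$
From now on $\tilde O$ hides fixed powers of $L$. The absolute constant $C_0$ is chosen last. Thus $L$ exceeds every other absolute constant, and $2^L$ exceeds every fixed power of $nL\chi$ that occurs.

Fix $R\in[m,n]$. Put $\rho_j=\sqrt{n_j}$, $\mathbf e=(\rho_je^j)_j$ and
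$$\|u\|_K=\max\{\|u\|/\sqrt R,\ \max_j\|u^j\|/\rho_j\}.$$
Our kernel and proximity functions are
$$\psi(t)=\begin{cases}\frac12(t^{-L}+t^L)-1,&0<t\le1,\\0,&t\ge1,\end{cases}\qquad \Psi(v)=\sum_jn_j\Big[\psi\Big(\frac{\lambda_{\max}(v^j)}{\rho_j}\Big)+\psi\Big(\frac{\lambda_{\min}(v^j)}{\rho_j}\Big)\Big].$$
The function $\Psi$ is convex, continuously differentiable, and nonincreasing for $\succeq$.

Let $\underline v=\min(v,\mathbf e)$, taken on eigenvalues. Let $g=-\nabla\Psi(\underline v)$, so that $g^j=-2\rho_j\psi'(v^j/\rho_j)\in K^j$. Then $\Psi(\underline v)=\Psi(v)$ and
$$(g^j)^T(v-\underline v)^j=0,\qquad g^T(\mathbf e-\underline v)\ge\Psi(v),\qquad \|\mathbf e-\underline v\|^2\le\Psi(v)/L^2. \tag{2.2}$$
The second relation follows from convexity. The third follows from $\psi(t)\ge L^2(1-t)^2/2$ for $t\le1$.

**Lemma 2.2.** *Let $\Psi(v)\le R$. Then $v\succeq\mathbf e/2$. If $\|u\|_K\le1/(8L)$, then $\underline v+u\in K_+$ and*
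$$\Psi(\underline v+u)\le\Psi(v)-g^Tu+64L^2R\|u\|_K^2 .$$
*For all $u$, $|g^Tu|\le16LR\|u\|_K$.*

*Proof.* Since $\psi(1/2)>n$, we have $t_j:=\lambda_{\min}(\underline v^j)/\rho_j\in[1/2,1]$. The eigenvalues of $(\underline v+u)^j/\rho_j$ are at least $(1-\frac1{L+2})t_j$. Above this value, almost everywhere,
$$\psi''(t)\le L^2t^{-L-2}\le 32L^2(1+\psi(t_j))=:M_j .$$
So $M_jt^2/2-\psi(t)$ is convex there, and the Taylor remainder of block $j$ is at most $M_j\|u^j\|^2$. These remainders sum to at most $32L^2(R+\Psi(v))\|u\|_K^2$. For the last claim, apply the inequality to $\pm u$ with $\|u\|_K=1/(8L)$ and use $\Psi\ge0$. ∎

The next inequality is the usual tool for kernel functions [17, 8].

**Lemma 2.3.** *Let $a=v+\alpha d_x$ and $b=v+\alpha d_s$ lie in $K_+$. Let $v_+$ be the scaled point of $(x+\alpha\Delta x,s+\alpha\Delta s)$ for the same $\mu$. Then $\Psi(v_+)\le\frac12(\Psi(a)+\Psi(b))$.*

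*Proof.* In each block, $(\det v_+)^2=\det a\det b$ and
$$2\|v_+\|^2=2a^Tb\le\lambda_{\max}(a)\lambda_{\max}(b)+\lambda_{\min}(a)\lambda_{\min}(b).$$
So the pair of log-eigenvalues of $v_+$ is majorized by the average of the corresponding pairs for $a$ and $b$. Now use the convexity of $\psi(e^t)$. ∎

Our iterates will satisfy
$$\Psi(v)\le R,\qquad 2\sqrt n\le\|v\|\le2\chi\sqrt n. \tag{2.3}$$
Below, a statement about $d,u$ without subscripts is meant for both $(d_x,u_x)$ and $(d_s,u_s)$.

**Definition 2.4.** A solution of (2.1) is *admissible* if there are $u_x,u_s$ with
$$v+d\succeq\underline v+u,\quad \|u\|_K\le L^7,\quad g^T(u_x+u_s)\ge2\Psi(v)-R,\quad v^T(d_x+d_s)\le-\tfrac18\sqrt R\|v\| .$$

**Proposition 2.5.** *Under (2.3), there are a solution of (2.1) and vectors $u_x,u_s$ such that*
$$v+d\succeq\underline v+u,\qquad \|u\|_K\le33,\qquad \|d-u\|_1\le480R,$$
$$g^T(u_x+u_s)\ge2\Psi(v),\qquad v^T(d_x+d_s)\le-\tfrac14\sqrt R\|v\| .$$

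*Proof.* Put $\sigma=1-\sqrt R/\|v\|$ and $w=\max(\sigma v,\mathbf e)$, so that $\mathbf e\preceq w\preceq2v$. By (2.2),
$$\|w-\sigma v\|\le(1-\sigma)\sqrt n+\sqrt R/L\le\tfrac34\sqrt R.$$
Hence $\|w-v\|\le2\sqrt R$ and $\|w\|\le\|v\|-\sqrt R/4$.

We reach the target $w$ through the smoothing equation used in [12, 13]. Let $\Pi$ be the orthogonal projection onto the range of $\bar A^T$, and let $a=a(b)=(b^2+4w^2)^{1/2}$. In every block, $\|a^j\|^2=\|b^j\|^2+4\|w^j\|^2$. If $b=t(I-2\Pi)(a-2v)$ with $t\in[0,1]$, then $\|b\|\le\|a-2v\|$. This says that
$$v^Ta\le\|v\|^2+\|w\|^2,$$
with equality for $t=1$. Since $a\in K$ and $v\in K_+$, all such $b$ lie in a bounded set. Schaefer's fixed point theorem therefore gives a solution with $t=1$.

Put $\hat x=(a+b)/2$, $\hat s=(a-b)/2$, $d_x=\hat x-v$ and $d_s=\hat s-v$. Then (2.1) holds, and
$$v^T(d_x+d_s)=\|w\|^2-\|v\|^2\le-\tfrac14\sqrt R\|v\|.$$
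We have $\hat x\circ\hat s=w^2$ and $(a-2w)\circ(a+2w)=b^2$. By Lemma 2.1, $\hat x,\hat s\in K_+$ and $p:=a-2w\in K$. Applying that lemma to $(\hat s^j-n_j(\hat x^j)^{-1})\circ\hat x^j$ gives $\hat s^j\succeq n_j(\hat x^j)^{-1}$.

Next, $v^Tp=\|v-w\|^2\le4R$. Since $v\succeq\mathbf e/2$, this yields $\sum_j\rho_j\|p^j\|\le12R$. Also $\|b^j\|^2\le\|p^j\|^2+8(v^j)^Tp^j$ and $d=w-v+(p\pm b)/2$. Therefore
$$D_j:=\max\{\|d_x^j\|,\|d_s^j\|\}\le\|p^j\|+\beta_j,\qquad \beta_j=\|(w-v)^j\|+\sqrt{2(v^j)^Tp^j},$$
and $\sum_j\beta_j^2\le24R$. It follows that
$$\sum_j\min\{D_j^2,\rho_jD_j\}\le\sum_j(2\rho_j\|p^j\|+4\beta_j^2)\le120R. \tag{2.4}$$

If $D_j\le\rho_j$, take $u^j=d^j$. Then $u_x^j+u_s^j\succeq2(\mathbf e-v)^j$.

Otherwise let $o=\min(\hat x^j,2\rho_je^j)$, and take $u_x^j=o-\underline v^j$ and $u_s^j=2\rho_je^j-o-\underline v^j$. The cone inequalities hold because $\rho_j^2/t\ge(2\rho_j-t)_+$ for $t>0$. In this case $u_x^j+u_s^j=2(\mathbf e-\underline v)^j$, $\|u^j\|\le3\rho_j$ and $\|(d-u)^j\|_1\le4\rho_jD_j$.

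The remaining claims now follow from (2.2) and (2.4). ∎

## 3. The algorithm and its complexity

**Primal-dual algorithm for SOCO**

> **Inputs:** a strictly feasible $(x^0,y^0,s^0)$; an accuracy $\epsilon>0$; a threshold $R\in[m,n]$.
>
> Set $\alpha=1/(256L^{16})$, $\theta=\frac{\alpha}{96L}\sqrt{R/n}$, $\mu=\lambda_0^2/(4n)$ and $(x,y,s)=(x^0,y^0,s^0)$.
>
> **while** $x^Ts>\epsilon$ **do**
> 1. Compute an admissible direction by Proposition 3.7.
> 2. Set $(x,y,s):=(x,y,s)+\alpha(\Delta x,\Delta y,\Delta s)$.
> 3. Set $\mu:=\min\{(1+\theta)\mu,\ x^Ts/(4n)\}$.

Initially $\Psi(v)=0$ and $\|v\|=2\chi\sqrt n$. The parameter $\mu$ rises during an initial centering phase and falls afterwards.

### 3.1. The proximity function after a μ-update

**Lemma 3.1.** *If $\Psi(v)\le(1-\alpha/4)R$ before line 3, then $\Psi(v)\le R$ after it.*

*Proof.* The new scaled point is $\succeq\underline v-\theta\underline v$, and $\|\theta\underline v\|_K\le\alpha/(96L)$. By Lemma 2.2, $\Psi$ increases by at most $\alpha R/6+\alpha R/12$. ∎

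### 3.2. Decrease under the default step size

**Lemma 3.2.** *Under (2.3), line 2 preserves strict feasibility and gives $\Psi(v_+)\le(1-\alpha/4)R$. It multiplies $x^Ts$ by at most $1-\alpha\sqrt R/(8\|v\|)$.*

*Proof.* We have $v+\alpha d\succeq\underline v+\alpha u\in K_+$. Lemmas 2.2 and 2.3 give
$$\Psi(v_+)\le(1-\alpha)\Psi(v)+\tfrac12\alpha R+64L^{16}\alpha^2R\le(1-\alpha/4)R .$$
The new gap is $\mu(\|v\|^2+\alpha v^T(d_x+d_s))$. ∎

### 3.3. A solver for structured linear inequalities

We use the mutually dual norms
$$\|z\|_R=\max\{\|z\|_\infty,\|z\|/\sqrt R\},\qquad \|z\|_*=\min_{z=z'+z''}\big(\|z'\|_1+\sqrt R\|z''\|\big).$$
Clearly $\|z\|\le\|z\|_*\le\|z\|_1$, and $\|u\|_K\le\|u\|_R$ on $\mathbb R^n$. From $\|z\|^2\le\|z\|_R\|z\|_*$ we obtain
$$\|z\|_R\le\max\{\|z\|_\infty,\|z\|_*/R\}. \tag{3.1}$$

Call a matrix $C$ with $\tilde O(n)$ rows $C_i$ and $O(m)$ columns *accessible* if it has two properties:

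- A product $Cu$ costs $\tilde O(T)$.
- For any vector $a$, after $\tilde O(T)$ preparation, each partial sum $\sum_{i\le l}a_iC_i$ costs $\tilde O(m)$. In particular, so does each row.

An explicit matrix with $\tilde O(T)$ nonzeros is accessible: store the partial sum whenever another $m$ rows or nonzeros have been passed. Accessibility survives row scaling and the assembly of $O(1)$ blocks.

The matrix $\bar A^T$ is also accessible. Its $j$th block is a row scaling of $A_j^T$ plus a term $w_j(A_jw_j)^T$, and the vectors $A_jw_j$ have at most $\operatorname{nnz}(A)$ nonzeros in total. So a partial sum consists of partial sums of two explicit matrices and a multiple of one vector $A_jw_j$.

The following data structure is of the kind used in [5].

**Lemma 3.3.** *For accessible $C$, after $\tilde O(T)$ preparation, one can perform the following operations.*

1. *Replace a row, in time $\tilde O(m)$.*
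2. *Given $u$, list all $i$ with $|C_iu|\ge1$, in time $\tilde O(m)\big(1+\sum_i\min\{1,(C_iu)^2\}\big)$.*
3. *Given $u$ with $\|Cu\|^2\le1/2$, return $i$ with probability $(C_iu)^2$, and otherwise nothing, in time $\tilde O(m)$.*

*For $\tilde O(n)$ operations, each chosen from the earlier answers, the implementation can be coupled with an exact one so that, with probability $0.99$, they agree and the time bounds hold.*

*Proof.* Take a normalized random sign matrix $\Omega$ with $O(L^3)$ rows. For each dyadic interval $D$ of row indices, $\Omega_DC_D$ is available in time $\tilde O(m)$. We form it from partial sums of the original matrix and a stored correction. A replacement changes at most $L$ corrections.

For fixed $C$ and $u$, the Johnson–Lindenstrauss lemma gives $\|\Omega_DC_Du\|^2=(1\pm\frac1{10L})\|C_Du\|^2$, except with probability $2^{-L}$. Suppose all these estimates are accurate.

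For operation 2, descend into the intervals whose estimate is at least $1/2$, and evaluate the leaves exactly. Each depth has at most $3\sum_i\min\{1,(C_iu)^2\}$ such intervals.

For operation 3, return nothing if $Cu=0$. Otherwise descend by choosing children in proportion to their estimates. Leaf $i$ is reached with a known probability $\pi_i\ge(C_iu)^2/(2\|Cu\|^2)$. Accept it with probability $(C_iu)^2/\pi_i$.

While the estimates are accurate, the answers have exactly the required law. The queries made with an exact implementation are independent of $\Omega$, so a union bound over those queries finishes the proof. ∎

In the next proposition every row and column has a type, $E$ or $P$. Put $\|z\|_\diamond=\|z_E\|_*+\|z_P\|_1$.

**Proposition 3.4.** *Let $F=UV^T+S$ have $\tilde O(n)$ rows and columns, let $h_P\ge0$, and let $\kappa\ge1\ge\delta>0$ with $\kappa/\delta=\tilde O(1)$. Assume the following.*

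*(a) $U$ and $V$ are accessible. The matrix $UV^T$ vanishes outside $E\times E$ and has spectral norm $O(1)$. Upper bounds $\sigma_i$ on the Euclidean norms of its rows and columns are known, and $\sum\sigma_i^2=O(LR)$.*

*(b) $S$ is explicit and vanishes on $E\times E$. Each of its rows and columns has $O(1)$ nonzeros, of size $O(1)$.*

*(c) Some $z^*$ satisfies $\|z^*\|_\diamond\le\kappa R$, $\|(Fz^*-h)_E\|_R\le\delta L^{-4}$ and $(Fz^*-h)_P\le0$.*

*Then $\tilde O(T+mR)$ operations produce, with probability at least $1-2^{-L}$, a vector $z$ with*
$$\|z\|_\diamond\le L^3\kappa R,\qquad \|(Fz-h)_E\|_R\le\delta,\qquad (Fz-h)_P\le\delta .$$

*Proof.* **Step 1: reformulation.** Dividing $h,z^*,\delta$ by $\kappa$, assume $\kappa=1$. Appending the negative of each $P$-column, assume $z_P^*\ge0$. Since $\|Fz^*\|=O(R)$, we have $\|h_E\|=O(R)$, and we may truncate the entries of $h_P$ at $O(R)$. Put
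$$M=\begin{pmatrix}0&F^T\\-F&0\end{pmatrix},\qquad q=\begin{pmatrix}0\\h\end{pmatrix},$$
and write $z^*$ for $(z^*,0)$. From now on $UV^T$ and $S$ denote the two parts of the $k\times k$ matrix $M$, whose indices keep their types. Call $i,j$ *neighbors* if $S_{ij}\ne0$. By skew-symmetry and (c),
$$(z-z^*)^T(Mz+q)\ge-\delta L^{-4}\|z\|_\diamond\qquad\text{whenever }z_P\ge0. \tag{3.2}$$
It suffices to find, with probability at least $1/2$, a vector $\check z$ with
$$\|\check z\|_\diamond\le L^3R,\qquad \|(M\check z+q)_E\|_R\le\delta,\qquad (M\check z+q)_P\ge-\delta. \tag{3.3}$$
Indeed, (3.3) can be checked ($\|\cdot\|_*$ is computed by sorting), so we can make $L$ attempts, each with a time limit.

Set
$$\Gamma=L/\delta,\quad \beta=\Gamma^{-5},\quad \Lambda=R\Gamma^{22},\quad J=\lceil\log_2(R\Gamma^{50})\rceil<L,\quad I=2^J,\quad \eta=L^2/(\delta I).$$
Then $\eta\Lambda\le\Gamma^{-26}$ and $\eta^2\Lambda^2\le R/I$.

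For $i\in P$ let $f_i(t)=\beta e^t/k$. For $i\in E$ let $f_i(t)=t^2/2$ if $|t|\le1$, and $f_i(t)=e^{|t|-1}-\frac12$ otherwise. In both cases $\log f_i''$ is 1-Lipschitz and $|f_i'|\le f_i''\le1+f_i$.

For a state $\xi\in\mathbb R^k$ put $\Phi=\sum_if_i(\xi_i)$, $z=\nabla\Phi$ and $H=\nabla^2\Phi$, and write $\|y\|_H^2=y^THy$. Directly from the definitions,
$$\|z\|_\diamond=O(\Phi+R),\qquad \max\{\|\xi_E\|_R,\ \max_{i\in P}\xi_i\}\le L+\log(1+\Phi)+\sqrt{2\Phi/R}. \tag{3.4}$$
Hence, for a suitable constant $C_1$, the convex function $G(\xi)=\Phi(\xi)-\xi^Tz^*+C_1LR$ satisfies $G\ge\Phi/2$ and $G(0)=O(LR)$.

**Step 2: the procedure.** Each index has a reference value $\bar\xi_i$, initially $0$, and a weight $w_i=\max\{1,f_i''(\bar\xi_i)\}$. It is *hot* if $w_i>1$ and *cold* otherwise. Put $\bar z_i=f_i'(\bar\xi_i)$ for hot indices and $\bar z_i=0$ for cold ones. To *refresh* $i$ is to set $\bar\xi_i:=\xi_i$. An index is *active* once it has been refreshed.

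Let $\tilde M$ be $M$ with the inactive columns of $S$ set to zero. Define
$$p_j=\begin{cases}w_j/\Lambda,&j\text{ active},\\(\xi_j^2+\sigma_j^2)/\Lambda,&j\in E\text{ inactive},\\0,&j\in P\text{ inactive}.\end{cases}$$
A *move* draws $j$ with probability $p_j$ and forms $\hat z$ by adding $(z_j-\bar z_j)/p_j$ to entry $j$ of $\bar z$. If nothing is drawn, $\hat z=\bar z$. The move then adds $\Delta=-\eta(\tilde M\hat z+q)$ to $\xi$.

Put $\gamma_1=1/4$ and $\gamma_\ell=\gamma=1-1/L$ for $\ell\ge2$. Starting from $\xi=0$, we call $\mathrm{Run}(J)$, where $\mathrm{Run}(\ell)$ is defined as follows.

1. Save $a:=\xi$.
2. If $\ell=0$, make one move. Otherwise call $\mathrm{Run}(\ell-1)$ twice and set $\xi:=a+\gamma_\ell(\xi-a)$.
3. Let $y=\xi-a$, but omit the contribution of $q$ at cold $P$-indices. *Test* each index not refreshed during this call, and *flag* it if $w_iy_i^2\ge\beta^2$.
4. Refresh the flagged indices, their neighbors of type $E$, and all indices refreshed earlier in this call.

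Consider a moment when a call begins or has just returned. By item 4, $\xi_i-\bar\xi_i$ is the sum of the displacements of at most $J+1$ completed calls, in each of which $i$ passed the test. Therefore
$$\sqrt{w_i}\,|\xi_i-\bar\xi_i|\le L\beta, \tag{3.5}$$
except at cold $P$-indices. There $q_i\ge0$ gives $\xi_i-\bar\xi_i\le L\beta$.

It follows that $(z_i-\bar z_i)^2=O(w_i)$ for all $i$. An inactive $E$-index has $z_i=\xi_i$ and $|z_i|\le L\beta$, and it has no active neighbor. An inactive $P$-index has $z_i\le2\beta/k$.

**Step 3: one move.** Suppose $\Phi=O(L^2R)$ and at most $\Lambda/L$ indices are active. By (3.5), the hot weights sum to $O(\Phi)$. So $\|\bar z\|_1=O(L^2R)$ and $\sum p_j=O(1/L)$.

For active $j$ we have $|z_j-\bar z_j|/p_j=O(\Lambda)$. For inactive $j\in E$ we have $\sigma_j|z_j|/p_j\le\Lambda$. Hence
$$\|\tilde M\hat z\|=O(\Lambda),\qquad \|\Delta_E\|+\|\Delta_P\|_\infty=O(\Gamma^{-26}). \tag{3.6}$$

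Write $\Delta=-\eta(Mz+q+\nu)$. The mean of $\nu$ is $(\tilde M-M)z$. Its $P$-entries are $O(L\beta)$. Its $E$-part has $\ell_1$-norm $O(\beta)$, because $S$ vanishes on $E\times E$. Thus $\|\mathbb E\nu\|_H^2=O(\Lambda)$.

Every nonzero column $j$ of $\tilde M$ has $(z_j-\bar z_j)^2=O(\Lambda p_j)$. So the variance of $\nu$ in the $H$-norm is
$$O(\Lambda)\sum_iH_{ii}\|\tilde M_i\|^2=O(\Lambda)\big(\|\tilde M\|_F^2+\Phi\big)=O(\Lambda^2).$$
Together with (3.2) and (3.4), this gives
$$\mathbb E\|\nu\|_H^2=O(\Lambda^2),\qquad \mathbb E\,\nabla G^T\Delta\le O(R/I). \tag{3.7}$$
Let $\hat z^{\rm act}$ be the restriction of $\hat z$ to the active indices. By Cauchy–Schwarz on the active cold $E$-indices,
$$\mathbb E\|\hat z^{\rm act}\|_1=O(L\sqrt{R\Lambda}),\qquad \mathbb E\|\hat z_P\|_1=O(L^2R). \tag{3.8}$$

**Step 4: averaging pays for the flags.** Call a state *regular* if $\Phi\le L^2R$ and at most $\Lambda/L$ indices are active. For the analysis, stop the process when a level-1 call is about to begin in a state that is not regular.

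Consider a level-1 call from a regular state $a$, with moves $\Delta_0,\Delta_1$. By (3.6), it flags only hot indices, so it activates none. Throughout the call, $\Phi=O(L^2R)$ and each $f_i''$ changes by less than one percent. So Step 3 applies to both moves.

Fix $H=H(a)$ and put $D=\|\Delta_0\|_H^2+\|\Delta_1\|_H^2$. If $z_0,z_1$ are the two values of $z$, then $\|M(z_1-z_0)\|_H=O(\Lambda)\|\Delta_0\|_H$, since $H_{ii}\le\Lambda$. Hence
$$\mathbb E\|\Delta_1-\Delta_0\|_H^2\le0.01\,\mathbb ED+O(R/I).$$
Let $b=a+\Delta_0+\Delta_1$. Taylor's formula and (3.7) give
$$\mathbb EG(b)\le G(a)+0.51\,\mathbb ED+O(R/I).$$
Strong convexity on $[a,b]$ and the parallelogram law give
$$G(\tfrac34a+\tfrac14b)\le\tfrac34G(a)+\tfrac14G(b)-0.09\big(2D-\|\Delta_1-\Delta_0\|_H^2\big).$$
So the output $\xi$ of the call satisfies
$$\mathbb E[G(\xi)+D/20]\le G(a)+O(R/I). \tag{3.9}$$

For a call of level $\ell\ge2$, let $b$ be the state before averaging, and put
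$$D=(1-\gamma)G(a)+\gamma G(b)-G(a+\gamma(b-a))\ge0.$$
At each tested index other than a cold $P$-index, (3.5) gives $f_i''\ge w_i/2$ between $a_i$ and $b_i$. Summing over those indices yields $\sum w_iy_i^2=O(LD)$. The same bound holds at levels 0 and 1, with the $D$ of the level-1 call.

Suppose the open calls of level at least 2 have levels $\ell_0,\dots,J$ and saved states $a_\ell$. Define
$$\mathcal W=\sum_{\ell=\ell_0}^J\gamma^{J-\ell}(1-\gamma)G(a_\ell)+\gamma^{J-\ell_0+1}G(\xi),$$
with $\mathcal W=G(\xi)$ if there are none. All the powers of $\gamma$ here are at least $1/4$. Opening such a call leaves $\mathcal W$ unchanged. Closing it lowers $\mathcal W$ by at least $D/4$.

Let $\mathcal D$ be the sum of $D$ over the completed calls of level at least 1. Let $X=\eta\sum\|\hat z^{\rm act}\|_1$, summed over the moves. By (3.8) and (3.9), when the process stops or ends,
$$\mathbb E[\mathcal W+\mathcal D/80]=O(LR),\qquad \mathbb EX=O(R\Gamma^{14}).$$
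By Markov's inequality, these bounds hold without the expectations with probability $0.98$.

At cold $P$-indices, $y$ is $-S$ times a combination of the vectors $\eta\hat z^{\rm act}$ of the call, with coefficients in $[0,1]$. Over all calls of one level, the absolute values of these entries sum to $O(X)$. Consequently
$$Y:=\sum_{\rm calls}\ \sum_{i\ \rm tested}\min\{1,w_iy_i^2/\beta^2\}=O\big(L\mathcal D/\beta^2+LX/\beta\big)=O(R\Gamma^{20}). \tag{3.10}$$
Thus $O(Y)<\Lambda/L$ indices are active, and $\Phi\le8\mathcal W=O(LR)$. The state is regular. So on this event the process is never stopped, and it ends with $\Phi=O(LR)$.

**Step 5: the output.** Let $z^{\rm in}$ and $\hat z^{\rm in}$ be the restrictions of $z$ and $\hat z$ to the inactive $E$-indices. Write $\langle\cdot\rangle$ for the sum over the moves divided by $I$. We return $\check z=\langle\hat z^{\rm act}+z^{\rm in}\rangle$.

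Every move enters the final state $\xi$ with the same coefficient $c=\gamma^{J-1}/4\ge1/16$. Hence
$$M\check z+q=-\frac{\delta}{cL^2}\,\xi+S\langle z^{\rm in}\rangle+\big\langle UV^T(z^{\rm in}-\hat z^{\rm in})\big\rangle .$$
By (3.4), the first term satisfies the residual conditions of (3.3) with $\delta/4$ in place of $\delta$. The second term is supported on $P$ and has entries $O(L\beta)\le\delta/4$.

The third term is supported on $E$ and is an average of martingale differences. Each coordinate of a difference is $O(\Lambda)$ and has conditional variance $O(\Lambda)$. These variances sum to $O(\Lambda LR)$. By Freedman's inequality, a coordinate of the average exceeds $\delta/4$ in modulus with probability at most $2\exp(-\Omega(\delta^2I/\Lambda))\le2^{-L}$. The expected squared norm of the average is $O(\Lambda LR/I)$. So its $\|\cdot\|_R$-norm is at most $\delta/4$ with probability $0.98$.

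Finally, $\check z_E-\langle z_E\rangle$ is an average of martingale differences with expected squared norm $O(\Lambda^2/I)=O(R)$. With (3.4) and (3.8), this gives $\|\check z\|_\diamond=O(L^2R)$ with probability $0.98$. On these events (3.3) holds.

**Step 6: cost.** Store the state as
$$\xi=-(Uu+SZ+tq),\qquad Z=t\bar z+r,$$
where $u$ has $O(m)$ entries, $t$ is a scalar, and $r$ is supported on the active indices. Also maintain $V^T\bar z$. An entry of $\xi$ then costs $\tilde O(m)$. A move changes $u$, $t$ and at most one entry of $r$. A refresh changes $\bar z_i$ and adjusts $r_i$ to keep $Z_i$ fixed.

Call an index *touched* in a call if it is refreshed, or drawn while active, during that call. Each open call records its initial $u$ and $t$. When it first touches $i$, it also records the value that $Z_i$ had at its start. Averaging changes only $u$, $t$ and the touched entries of $r$. There are $O(L(I+Y))$ pairs consisting of a call and an index touched in it.

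Let $q'$ be $q$ with its cold $P$-entries set to zero. If no neighbor of $i$ is touched, then
$$y_i=-U_i\,\Delta u-(S\bar z+q')_i\,\Delta t,$$
where $\Delta u$ and $\Delta t$ are the changes over the call. We keep the rows $\beta^{-1}\sqrt{w_i}\,(U_i,(S\bar z+q')_i)$ in the structure of Lemma 3.3. At a test, we temporarily zero the rows of the touched indices and their neighbors, and handle those indices directly. Operation 2 finds the other flags.

A second structure holds the rows $(U_i,q_i)$ of the inactive $E$-indices. For these, $\xi_i=-(U_iu+tq_i)$, so operation 3 supplies the part $\xi_j^2/\Lambda$ of $p_j$. The other parts are explicit weights kept in a binary tree. We choose one of the two samplers by a fair coin and double its probabilities.

To form $\check z$, note that $\sum\hat z^{\rm act}=Z/(c\eta)$. The sum of $z_i^{\rm in}$ is obtained from running sums of $u$ and $t$ when $i$ becomes active. One product with $U$ gives these sums for all indices that never become active.

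By (3.10), the total cost is $\tilde O(T+m(I+Y))=\tilde O(T+mR)$. The failure probabilities sum to less than $1/2$. ∎

### 3.4. Computing a search direction

We first need suitable coordinates for the range of $\bar A^T$. The symmetrization argument below is modeled on [11].

**Lemma 3.5.** *In $\tilde O(T)$ operations one can find, with probability at least $1/2$, a matrix $\Sigma\in\mathbb R^{n\times r}$ with $r=O(Lm)$ and the following properties. Its columns are multiples, by at most $\sqrt n$, of distinct coordinate vectors. With $B=\bar A\Sigma$ and $Q=\bar A^T(BB^T)^{-1}B$, we have $\|Q\|\le\sqrt2$ and*
$$Q\Sigma^Td=d,\qquad \|\Sigma^Td\|_1\le L^2\|d\|_*\qquad\text{for all }d\in\operatorname{range}\bar A^T .$$
*One also obtains $(BB^T)^{-1}B$ and upper bounds on the squared row norms of $Q$ that sum to $O(m)$.*

*Proof.* Let $\Pi$ again be the projection onto the range of $\bar A^T$. The repeated halving algorithm of [9] finds, with high probability, numbers $\ell_i\ge\Pi_{ii}$ with $\sum\ell_i=O(m)$. It has $O(\log n)$ stages. Each stage does dense linear algebra on $\tilde O(m)$ sampled rows and multiplies the matrix by $\tilde O(1)$ vectors. For the accessible matrix $\bar A^T$, it therefore costs $\tilde O(T)$.

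Select each $i$ independently with probability $\pi_i=\min\{1,L\ell_i+1/n\}$. For each selected $i$, give $\Sigma$ the $i$th coordinate vector divided by $\sqrt{\pi_i}$. With probability $0.9$, $r=O(Lm)$ and, by the matrix Chernoff bound, $BB^T-\frac12\bar A\bar A^T$ is positive semidefinite. Since $QQ^T=\bar A^T(BB^T)^{-1}\bar A$, we get $\|Q\|^2\le2$ and $\|Q_i\|^2\le2\ell_i$. The identity $Q\Sigma^Td=d$ is immediate.

Let $\varphi_i=\pm\pi_i^{-1/2}$, with independent signs, for selected $i$, and let $\varphi_i=0$ otherwise. Take suprema over $d$ in the range with $\|d\|_*\le1$. Symmetrization and the contraction principle give
$$\mathbb E\sup\|\Sigma^Td\|_1\le\|\sqrt\pi\|_R+2\,\mathbb E\sup\varphi^Td\le O(\sqrt L)+2\,\mathbb E\|\Pi\varphi\|_R .$$
We have $\mathbb E\|\Pi\varphi\|^2=m\le R$. Each entry of $\Pi\varphi$ has variance at most 1. It is a sum of independent centered terms bounded by 1, because $|\Pi_{li}|\le\sqrt{\pi_i}$. Bernstein's inequality gives $\mathbb E\|\Pi\varphi\|_\infty=O(L)$, and Markov's inequality finishes the proof. ∎

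Next we record a stable form of the construction of Ben-Tal and Nemirovski [4].

**Lemma 3.6.** *For a second-order cone of dimension $k\le n+1$, there is a homogeneous linear system $\mathcal S(a,w)\le0$ with $O(kL)$ rows and variables, and with $O(1)$ nonzeros of size at most 1 in each row and column. There is also a map $w(a)$, computable in $O(kL)$ operations, such that:*

1. *$\mathcal S(a,w(a))\le0$ for every $a$ in the cone;*
2. *$\|w(a)-w(a')\|_1=O(L^2)\|a-a'\|_1$;*
3. *$\lambda_{\min}(a)\ge-2^{-L}\|a\|-O(L)\|\mathcal S(a,w)_+\|$ for all $a,w$.*

*Proof.* Place $a_2,\dots,a_k$, padded with zeros, at the leaves of a balanced binary tree. A node with inputs $(b,b')$ has variables $o_0,\dots,o_L\in\mathbb R^2$ and constraints
$$o_0\ge(|b|,|b'|),\qquad o_l\ge|\Theta_lo_{l-1}|,\qquad o_{L,2}\le\tan(\pi/2^{L+1})\,o_{L,1}.$$
Here $\Theta_l$ is the rotation by $-\pi/2^{l+1}$, and absolute values are taken entrywise. The output of the node is $o_{L,1}$. We require the output of the root to be at most $a_1$.

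Define $w(a)$ by equality in the first two families of constraints. Then $\|o_l\|=\|(b,b')\|$, and $o_l$ has angle in $[0,\pi/2^{l+1}]$. This proves 1. Each variable of a node changes by at most the sum of the changes of its inputs, which proves 2.

For arbitrary values, let $\varepsilon$ be the vector of violations at a node. Then
$$\|(b,b')\|\le\sec(\pi/2^{L+1})\,|o_{L,1}|+O(\sqrt L)\|\varepsilon\|.$$
Applying Minkowski's inequality level by level gives $\|a_{2:k}\|\le(1+2^{-L})\big(a_1+O(L)\|\mathcal S(a,w)_+\|\big)$, which proves 3. ∎

**Proposition 3.7.** *Under (2.3), an admissible direction can be found in $\tilde O(T+mR)$ expected operations.*

*Proof.* We describe an attempt that succeeds with constant probability and also produces $u_x,u_s$. Admissibility can then be checked, so we repeat attempts, each with a time limit, until one succeeds.

Take $Q$ from Lemma 3.5 and put $\delta=L^{-20}$. Let $\tilde g$ keep the entries of $g$ of modulus greater than $L^{-7}$. Lemma 2.2 gives $\|g\|_*\le16LR$. For an optimal splitting $g=g'+g''$,
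$$\|\tilde g\|_1\le2\|g'\|_1+4L^7\|g''\|^2=O(L^9R).$$

*The system.* The variables of type $E$ are $d_x$, $\zeta$ and $\tilde p$, and $d_s$ stands for $Q\zeta$. The variables of type $P$ are $p_x,p_s,p_x',p_s',t_1,t_2$. The rows of type $E$ are
$$Q^Td_x=0,\qquad \delta L^{-5}(d_s-p_s-p_s')=0,$$
$$\frac{g^T(d_x+d_s)-\tilde g^T\tilde p-2\Psi(v)+R/8}{LR}=t_1,\qquad -\frac{v^T(d_x+d_s)}{\sqrt R\|v\|}-\frac14=t_2 .$$
The rows of type $P$ express
$$t_1,t_2\ge0,\qquad \|d_x-p_x-p_x'\|_\infty\le1,\qquad \tilde p=p_x+p_s,$$
and, for both subscripts,
$$v-\underline v+p\in K,\qquad \|p'\|_K\le33. \tag{3.11}$$
The conditions (3.11) are second-order cone constraints that hold at $p=p'=0$. We replace them by the systems of Lemma 3.6. The auxiliary variables have type $P$, and we measure them from their values at $p=p'=0$. All right-hand sides of type $P$ are then nonnegative.

The $E\times E$ block consists of $Q^T$, a multiple of $Q$, and two rows of norm $O(1)$ that we compute explicitly. So Lemma 3.5 gives hypothesis (a) of Proposition 3.4. Hypothesis (b) holds by construction.

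For (c), take the vectors of Proposition 2.5 and put $p=d-u$ and $\zeta=\Sigma^Td_s$. Let $u-p'$ be $u$ clipped entrywise to $[-1,1]$. Then $\|p'\|_1\le\|u\|^2=O(R)$, $\|p'\|_K\le33$ and $\|d-p-p'\|_R\le33$. With the resulting $\tilde p,t_1,t_2$ and auxiliary variables, every row holds except the second family of $E$-rows, whose residual is at most $33\delta L^{-5}$. The whole vector has $\|\cdot\|_\diamond=O(L^2R)$. Thus (c) holds with $\kappa=L^3$.

*The computed solution.* Proposition 3.4 returns a vector with $\|\cdot\|_\diamond\le L^6R$ and residuals at most $\delta$. The rows that replace (3.11) involve only $P$-variables and have nonnegative right-hand sides. So their violations have $\ell_1$-norm $O(L^6R)$, and hence Euclidean norm $O(L^{-7}\sqrt R)$. The violations for a constraint on block $j$ have Euclidean norm $O(\delta\rho_j\sqrt L)$.

Put $\nu^j=\big(-\lambda_{\min}((v-\underline v+p)^j)\big)_+\,e^j$ and $u=d-p-\nu$. Then $v+d\succeq\underline v+u$. By Lemma 3.6 and (2.3), $\|\nu\|_K=O(L^{-6})$ and $\|p'\|_K=O(1)$. We also have $\|d_s-p_s-p_s'\|_R\le L^5$ and, by (3.1), $\|d_x-p_x-p_x'\|_R\le L^6$. Hence $\|u\|_K=O(L^6)$.

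Furthermore,
$$|(g-\tilde g)^T(p_x+p_s)|\le R/L,\qquad |\tilde g^T(\tilde p-p_x-p_s)|=O(L^{-11}R),\qquad |g^T\nu|=O(L^{-5}R).$$
Therefore
$$g^T(u_x+u_s)\ge2\Psi(v)-R/2,\qquad v^T(d_x+d_s)\le-(\tfrac14-2\delta)\sqrt R\|v\|. \tag{3.12}$$

*Exact feasibility.* The vector $d_s=Q\zeta$ satisfies (2.1) with an explicit $\Delta y$. For $d_x$ we know only that $\|Q^Td_x\|_\infty\le\delta$.

Suppose that $\|Q^Td_x\|_\infty\le\varepsilon$. For $d$ in the range of $\bar A^T$,
$$d_x^Td=d_x^TQ\Sigma^Td\le\varepsilon L^2\|d\|_*.$$
By the Hahn–Banach theorem, the system
$$Q^Ta=Q^Td_x/(\varepsilon L^2),\qquad \|a\|_\infty\le1$$
has a solution with $\|a\|_R\le1$, and hence with $\|a\|_*\le R$.

Give $a$ and the equations type $E$, and give the bounds type $P$. Apply Proposition 3.4 with $\kappa=1$ and tolerance $1/(2L^2)$. By (3.1), its output has $\|a\|_R\le L^3$. Subtracting $\varepsilon L^2a$ from $d_x$ replaces $\varepsilon$ by $\varepsilon/2$.

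After $L$ such rounds, subtract $\Sigma Q^Td_x$ from $d_x$. Since $\bar A\Sigma Q^T=\bar A$, this makes $\bar Ad_x=0$. The total correction has $\|\cdot\|_R=O(L^5\delta)$, and we subtract it from $u_x$ as well. By Lemma 2.2, the slack in (3.12) absorbs the change. The direction is admissible. ∎

### 3.5. Iteration bound

**Theorem 3.8.** *Let $A$ have full row rank, let $(x^0,y^0,s^0)$ be strictly feasible, and let $R\in[m,n]$ and $0<\epsilon\le(x^0)^Ts^0/2$. The algorithm returns a strictly feasible point with $x^Ts\le\epsilon$ after at most*
$$\Big\lceil\frac4\theta\log\chi\Big\rceil+\Big\lceil\frac1\theta\log\frac{(x^0)^Ts^0}\epsilon\Big\rceil=\tilde O\Big(\sqrt{\frac nR}\,\log\frac{(x^0)^Ts^0}\epsilon\Big)$$
*iterations. Each takes $\tilde O(T+mR)$ expected operations in exact arithmetic. Here $\tilde O$ hides powers of $\log(2n\chi)$.*

*Proof.* The gap decreases by Lemma 3.2. So an iteration replaces $\|v\|^2=x^Ts/\mu$ by a number between $4n$ and $\max\{4n,\|v\|^2/(1+\theta)\}$. Together with Lemmas 3.1 and 3.2, this preserves (2.3).

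After $\lceil4\theta^{-1}\log\chi\rceil$ iterations we have $\|v\|^2=4n$, and this equality persists. By Lemma 3.2, each later iteration multiplies the gap by at most $1-\frac\alpha{16}\sqrt{R/n}\le1-\theta$. Proposition 3.7 gives the cost. ∎

The starting point of [8] has $\mu=1$ and proximity $O(N)$ for the kernel $\frac{t^2-1}2+\frac1q(e^{t^{-q}-1}-1)$, $q\ge1$. That kernel is at least $\max\{(t-1)^2/2,\ 1/t-3/2\}$. Hence $(x^0)^Ts^0=O(N)$ and $\chi=O(N^{3/2})$, so $L=O(\log n)$.

**Corollary 3.9.** *From such a starting point, with $\epsilon\le1/2$ and $R=\min\{n,T/m\}$, the algorithm needs*
$$\tilde O\Big(\Big(1+\sqrt{\frac{mn}T}\Big)\log\frac N\epsilon\Big)\ \le\ \tilde O\Big(\min\{\sqrt m,\ n^{1/(2\omega)}\}\log\frac N\epsilon\Big)$$
*iterations, each of expected cost $\tilde O(T)$. The expected total cost is*
$$\tilde O\Big(\big(T+\sqrt{mnT}\big)\log\frac N\epsilon\Big).$$
*For cones of bounded dimension, the number of iterations is $\tilde O(N^{1/4}\log\frac N\epsilon)$.*

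*Proof.* We have $m\le R\le n$ and $mR\le T$, so Theorem 3.8 applies. The remaining bounds follow from $T\ge n$, from $T\ge n^{1-1/\omega}(m^\omega)^{1/\omega}=mn^{1-1/\omega}$, and from $\omega\ge2$. ∎
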